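\documentclass[draftclsnofoot,12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\bar F}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\allowdisplaybreaks

\begin{document}

\title{The Minimum Age of Information of Two Different or Many Identical Non-Preemptive Sensors, to Within a Few Mean Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when parallel sensors of a common process should submit updates so as to minimize the average Age of Information (AoI). Service is non-preemptive, acknowledgments are instantaneous, and service times are independent, positive and of mean at most $m$. No other condition is placed on their distributions. For two sensors with different distributions, we show that the minimum over all causal policies lies between $\Theta-5m$ and $\Theta+m$, where $\Theta$ is computed from deterministic inspection problems on a line. For $n$ sensors with a common distribution, it lies between $\Gamma_n-8m$ and $\Gamma_n+m$, where $\Gamma_n$ is an explicit nested integral. The gaps depend neither on the shape of the distributions nor on $n$. The formulas, and the policies behind them, are therefore asymptotically optimal when the minimum AoI is large compared with $m$. We also show that sensors which do not share acknowledgments can have finite average AoI only if zero-wait operation does. For two power-law tails with indices $1<\alpha_2\le\alpha_1<2$, such sensors need $\alpha_1+\alpha_2>3$, whereas coordinated sensors need exactly $\alpha_1+2\alpha_2>4$.
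\end{abstract}

\begin{IEEEkeywords}
Age of information, dual-queue, optimal sampling, general service time, constant-gap optimality.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{emote} monitoring and control rely on recent measurements, yet the links that carry them occasionally stall. A common safeguard is to let several sensors observe the same process and report over separate links, so that one of them can get through while another is delayed.

The usual measure of freshness is the Age of Information (AoI) \cite{kaul,survey}. At time $t$ it equals $t$ minus the generation time of the newest update held by the monitor. This paper asks how small the time average of the AoI can be made with parallel sensors, and how they should be operated to get there.

\subsection{Related Works}
Most work on parallel servers evaluates a prescribed operating rule. Memoryless servers with Poisson arrivals were analyzed in \cite{kam,yatespar}, and servers subject to failures in \cite{dadlani}. Tail bounds in \cite{fidler} show that parallel channels are most useful when outages are long. Our starting point is the dual updating system of Chen \emph{et al.} \cite{chen}, in which two sensors independently submit a new update upon each acknowledgment (the zero-wait rule). They computed the average AoI for two exponential servers (M-M) and for an exponential and a deterministic server (M-D). At equal rates, the second sensor lowers it by $37.5\%$ and $39.7\%$, respectively. Akar and Ulukus \cite{akar} improved on zero-wait for two exponential servers by pausing after each submission and removing obsolete updates.

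Optimization over all policies is well understood for one server, where it can pay to wait and a threshold rule is optimal \cite{lazy,sun}. This theory has been extended to the choice of a route for each update \cite{atasayar} and to preemption at a single server \cite{li}. For parallel servers with exogenous arrivals and New-Better-than-Used service times, scheduling policies within one mean service time of the optimum are known \cite{bedewy,flows}. We borrow from these two papers the idea of comparing the AoI with the age of the newest update that has entered service.

We also use two ideas from reliability theory: the optimal inspection problem of Barlow, Hunter and Proschan \cite{barlow}, and Keller's square-root approximation of the best inspection density \cite{keller}.

\subsection{Motivation}
The model of \cite{chen} has two distinctive features. The sensors may have different service time distributions, and they work independently. It is natural to ask what an arbitrary pair of sensors can achieve at best, and what is lost by their independence.

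The single-server method does not answer these questions. With several updates in service the system does not regenerate at deliveries, and updates overtake each other. Moreover, each submission puts at risk a server that may be needed to cover a delay at another one. Our approach is to replace that risk by a deterministic price, and to prove that this changes the optimum by only a few mean service times.

\subsection{Main Contributions}
All results concern non-preemptive service, instantaneous acknowledgments, and independent positive service times of mean at most $m$.
\begin{enumerate}
\item For two sensors with arbitrary, possibly different distributions (the G-G system), we determine the minimum average AoI to within $6m$.
\item For any number of sensors with a common distribution, we give an explicit formula for the minimum, and a deterministic policy, each accurate to within $9m$. In particular, the formula has the exact leading constant when the minimum is large compared with $m$, uniformly in the number of sensors and the distribution.
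\item We determine exactly when independent sensors can have finite average AoI. A comparison with the first result shows that independence can cost an infinite amount.
\end{enumerate}

Section \ref{sec:model} states the results and Section \ref{sec:tools} collects common tools. Sections \ref{sec:GG}--\ref{sec:ind} contain the proofs, Section \ref{sec:num} evaluates examples, and Section \ref{sec:con} concludes.

\section{System Model and Main Results}\label{sec:model}
\subsection{Multi-Queue Model}
There are $n$ sensors, each with its own server. The service times of sensor $i$ are positive and i.i.d.\ with tail $\Fb_i(t)=\Pr\{S>t\}$, and different sensors are independent. All means are at most $m<\infty$. Variances may be infinite. A service cannot be interrupted, and its completion is acknowledged (ACK) at once.

A \emph{policy} decides when an idle sensor generates and submits an update. It may use the clock, all ACKs received so far, and an independent random seed. It is \emph{independent} if each sensor uses only the clock, the common seed and its own ACKs.

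Number the updates in order of submission. Update $j$ is submitted at time $g_j$, has service time $S_j$, and is in service on $[g_j,d_j)$, where $d_j=g_j+S_j$. With $g_0=d_0=0$, the AoI is
\[
\Delta(t)=t-\max\{g_j:d_j\le t\}.
\]
The average AoI of a policy is $\limsup_{T\to\infty}T^{-1}\E\int_0^T\Delta(t)\dd t$. Its infimum over all policies is denoted by $\Delta^*$.

\subsection{Summary of the Main Results}
A \emph{weight} is a nonincreasing function $w:[0,\infty)\to[0,1]$, and a \emph{price} is a nonincreasing function $P:[0,\infty)\to[0,\infty]$. A \emph{schedule} is a locally finite set $\sigma\subset[0,\infty)$. Let $a_\sigma(t)$ be the distance from $t$ back to the last point of $\sigma\cup\{0\}$ in $[0,t]$. Define the inspection cost
\[
C(\sigma;w,P)=\int_0^\infty a_\sigma(t)w(t)\dd t+\sum_{s\in\sigma}P(s),\qquad
I_r(w,P)=\inf_{\sigma\subset[r,\infty)}C(\sigma;w,P).
\]
Computing $I_r$ is a deterministic shortest-path problem on the half-line.

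For two sensors A and B, and $\{i,i'\}=\{A,B\}$, put
\[
K_i(s)=\int_0^\infty t\,\Fb_i(s+t)\Fb_{i'}(t)\dd t,\qquad \psi_i=I_0(\Fb_i,K_i).
\]
Name the sensors so that $\psi_A\le\psi_B$. With $S_A$ a service time of A, set
\begin{equation}\label{eq:theta}
G(r)=I_r(\Fb_B,K_B),\qquad P(s)=\E\big[G(S_A-s);\,S_A>s\big],\qquad
\Theta=\sqrt{2I_0(\Fb_A,P)}.
\end{equation}
Since $G$ is nondecreasing, $P$ is a price.

\begin{prop}\label{prop:GG}
For two sensors with arbitrary service time distributions of mean at most $m$,
\[
\Theta-5m\le\Delta^*\le\Theta+m.
\]
\end{prop}
\begin{IEEEproof}Deferred to Section \ref{sec:GG}.\end{IEEEproof}

\begin{rem}
The policy behind the upper bound uses A routinely and keeps B in reserve. The quantity $G(r)$ is the cost of using B when A will stay busy for a further time $r$. The schedule that defines $\Theta$ says at which moments of a long service at A this cost is worth paying.
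\end{rem}

For sensors with a common tail $\Fb$, no optimization is needed. Write $(T_sw)(t)=w(s+t)\Fb(t)$ and define
\begin{equation}\label{eq:J}
J_0(w)=\int_0^\infty t\,w(t)\dd t,\qquad
J_k(w)=\int_0^\infty\sqrt{2w(s)J_{k-1}(T_sw)}\dd s,\qquad
\Gamma_n=\sqrt{2J_{n-1}(\Fb)}.
\end{equation}

\begin{prop}\label{prop:n}
For any $n\ge1$ sensors with a common service time distribution of mean at most $m$,
\[
\Gamma_n-8m\le\Delta^*\le\Gamma_n+m.
\]
The upper bound is met by the deterministic policy of Section \ref{sec:nup}.
\end{prop}
\begin{IEEEproof}Deferred to Section \ref{sec:n}.\end{IEEEproof}

\begin{rem}
The first two cases are
\[
\Gamma_1^2=\E[S^2],\qquad
\Gamma_2^2=2\int_0^\infty\Big(2\Fb(s)\int_0^\infty t\,\Fb(s+t)\Fb(t)\dd t\Big)^{1/2}\dd s.
\]
Both propositions allow infinite values. They imply that $\Delta^*/\Theta$ and $\Delta^*/\Gamma_n$ tend to $1$ along any sequence of systems in which $\Delta^*/m$ is finite and tends to infinity.
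\end{rem}

The last two results measure the effect of independence. Let $H_i(t)=\int_t^\infty\Fb_i(u)\dd u$.

\begin{prop}\label{prop:ind}
For any $n$ sensors with finite means, some independent policy has finite average AoI if and only if
\begin{equation}\label{eq:ind}
\int_0^\infty\prod_{i=1}^nH_i(t)\dd t<\infty.
\end{equation}
In that case zero-wait has finite average AoI.
\end{prop}

\begin{prop}\label{prop:power}
Let two sensors have tails $\Fb_i(t)\asymp t^{-\alpha_i}$ as $t\to\infty$, where $1<\alpha_2\le\alpha_1<2$ and $\asymp$ denotes equality up to constant factors. Then $\Delta^*<\infty$ if and only if $\alpha_1+2\alpha_2>4$. An independent policy with finite average AoI exists if and only if $\alpha_1+\alpha_2>3$.
\end{prop}
\begin{IEEEproof}Both are deferred to Section \ref{sec:ind}.\end{IEEEproof}

\section{Reduction to the Submission Process}\label{sec:tools}
Let $a(t)=t-\max\{g_j:g_j\le t\}$ be the time since the last submission. The \emph{area} of a set of times is the integral of $a$ over it.

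Let $\cH_j$ be generated by the seed and $S_1,\dots,S_{j-1}$. It determines $g_j$ and the sensor of update $j$. Given $\cH_j$, the time $S_j$ has the tail $\Fb_{(j)}$ of that sensor. For any interval of length $x$, the sum of $\min(S_j,1)$ over the updates submitted in it is at most $n(x+1)$. Taking expectations shows that
\begin{equation}\label{eq:count}
\E[\text{number of submissions in the interval}]\le c_0(x+1),
\end{equation}
where $c_0$ does not depend on the policy.

\begin{lem}\label{lem:a}
Every policy satisfies $\E\int_0^Ta\le\E\int_0^T\Delta\le\E\int_0^Ta+mT$.
\end{lem}
\begin{IEEEproof}
All submitted updates with an index above the largest delivered index are in service. Hence
\[
0\le\Delta(t)-a(t)\le\sum_{j\ge1}(g_j-g_{j-1})\one\{g_j\le t<d_j\}.
\]
Integrate over $[0,T]$ and use $\E[S_j\mid\cH_j]\le m$.
\end{IEEEproof}

We use two further devices.

\emph{Freezing.} For a finite set $U$ of indices, the \emph{$U$-frozen run} is obtained by setting $S_j=\infty$ for $j\in U$. (A policy is extended arbitrarily to impossible histories.) This run does not depend on the replaced service times. By causality, it agrees with the true run until the first delivery of an update in $U$. Thus, for $Z(t)\ge0$ determined by the history up to time $t$,
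\begin{equation}\label{eq:freeze}
\E\int Z(t)\one\{\text{all of $U$ is in service at $t$}\}\dd t
=\E^U\int_{g_{\max U}}^\infty Z(t)\prod_{j\in U}\Fb_{(j)}(t-g_j)\dd t,
\end{equation}
where $\E^U$ refers to the frozen run. The same holds conditionally on $\cH_{\min U}$.

\emph{Truncation.} A system with service times $\min(S,M)$ can imitate any policy of the original system. It draws the missing part of each service time from the seed and ignores the ACK for that long. Therefore, a lower bound on the average of $a$ for the truncated system also holds for the original one.

Both lower bounds will end with the following lemma.

\begin{lem}\label{lem:episode}
Suppose that all submissions fall in disjoint intervals of bounded length, called episodes. Each episode begins with a submission, and $\cH_j$ determines whether update $j$ begins one. Suppose that in this case, given $\cH_j$, the episode has expected area $X_j\ge\kappa>0$ and expected length at most $\ell X_j/\kappa$. Then
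\[
\liminf_{T\to\infty}\frac1T\E\int_0^Ta\ge\sqrt{2\kappa}-\ell.
\]
\end{lem}
\begin{IEEEproof}
We may assume $\theta=\sqrt{2\kappa}-\ell>0$. Then $\theta^2/2+\ell\theta\le\kappa$. Let $X$ be the expected total area of the episodes that begin in $[0,T]$. Their expected number is at most $X/\kappa$, and their expected total length is at most $\ell X/\kappa$.

The rest of $[0,T]$ consists of intervals without submissions, at most one more than there are episodes. Such an interval of length $x$ has area at least $x^2/2\ge\theta x-\theta^2/2$. If $L$ bounds the episode lengths, then
\[
\E\int_0^{T+L}a\ge X+\theta\Big(T-\frac{\ell X}{\kappa}\Big)-\frac{\theta^2}{2}\Big(\frac X\kappa+1\Big)\ge\theta T-\frac{\theta^2}{2}.
\]
Divide by $T$ and let $T\to\infty$.
\end{IEEEproof}

\section{AoI of the G-G System}\label{sec:GG}
An update submitted after update $j$, while $j$ is still in service, is called a \emph{child} of $j$. All children of $j$ use the other sensor.

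\subsection{Inspection Cost Analysis}
\begin{lem}\label{lem:insp}
\begin{enumerate}
\item[(a)] If weights $w_M\uparrow w$ and prices $P_M\uparrow P$ pointwise, and $\int w<\infty$, then $I_r(w_M,P_M)\uparrow I_r(w,P)$.
\item[(b)] The quantities in (\ref{eq:theta}) satisfy $\Theta^2/2\le\psi_A+2m\sqrt{\psi_B}$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(a) Fix $\delta>0$ and round the points of a schedule $\sigma$ up to the grid $\{r,r+\delta,\dots\}$. Prices do not increase. The new schedule $\sigma'$ has $a_{\sigma'}(t)\le a_\sigma((t-\delta)^+)+\delta$. Since weights are nonincreasing, the cost grows by at most $\delta\int w$.

Hence there are grid schedules $\sigma_M$ with $C(\sigma_M;w_M,P_M)\le I_r(w_M,P_M)+\delta+\delta\int w$. Along a subsequence they eventually agree with a fixed schedule on each bounded interval. Fatou's lemma gives $I_r(w,P)\le\lim_M I_r(w_M,P_M)+\delta+\delta\int w$. Let $\delta\to0$. The reverse inequality follows from monotonicity.

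(b) Assume $\psi_B<\infty$. Replacing the points of a schedule in $[0,r)$, if any, by the single point $r$ shows that $G(r)\le\int_0^rt\Fb_B(t)\dd t+\psi_B$. Hence $P\le K_A+\psi_B\Fb_A$.

Given a schedule and $h>0$, keep a point only if it is at least $h$ after $0$ and after the last point kept. This raises $a_\sigma$ by at most $h$, and the kept points satisfy $\sum\Fb_A(s)\le m/h$. Thus $\Theta^2/2\le\psi_A+hm+\psi_Bm/h$. Minimize over $h$.
\end{IEEEproof}

The next lemma converts the behavior of any policy during one service into a schedule.

\begin{lem}\label{lem:virtual}
Fix an update $j$, condition on $\cH_j$, and measure time from $g_j$. Let $w=\Fb_{(j)}$, and let $R\ge0$ be the remaining service time at the other sensor. Let $u_1<u_2<\cdots$ be the submission times of the children of $j$ in the $\{j\}$-frozen run. For a price $Q$, put
\[
V=\E^{\{j\}}\int_0^\infty w(t)a(t)\one\{\text{no child is in service at }t\}\dd t,\qquad
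N=\E^{\{j\}}\sum_lQ(u_l).
\]
Then $\sqrt{I_R(w,Q)}\le\sqrt{V+N}+m$.
\end{lem}
\begin{IEEEproof}
Let $S'_l$ be the service time of the $l$th child. For $h>0$ consider the random schedule
\[
\sigma=\{u_l+kh:\ l\ge1,\ k=0,1,\dots,\lfloor S_l'/h\rfloor\}\subset[R,\infty).
\]
As $Q$ is nonincreasing and $S'_l$ is independent of $u_l$, its expected total price is at most $(1+m/h)N$. We have $a_\sigma\le a$ at all times, and $a_\sigma\le h$ while a child is in service. Therefore
\[
I_R(w,Q)\le V+hm+(1+m/h)N.
\]
Minimizing over $h$ gives $V+N+2m\sqrt N\le(\sqrt{V+N}+m)^2$.
\end{IEEEproof}

\subsection{Upper Bound on the Average AoI}
Assume $\Theta<\infty$ and fix $\varepsilon>0$. Note that $G\ge\psi_B>0$: for small $\delta$, every schedule pays either $K_B(\delta)>0$ or $\int_0^\delta t\Fb_B(t)\dd t>0$. We can thus choose schedules $\sigma_A$ and $\sigma_r\subset[r,\infty)$ with
\[
C(\sigma_A;\Fb_A,P)\le\Theta^2/2+\varepsilon,\qquad C(\sigma_r;\Fb_B,K_B)\le(1+\varepsilon)G(r).
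\]
The function $G$ is monotone, and a schedule allowed for $r$ is allowed for all smaller values. Hence countably many $\sigma_r$ suffice, and the choice can be made measurably. Put $\theta^2=(1+\varepsilon)(\Theta^2+2\varepsilon)$.

An update submitted by A at time $g$ has the \emph{marks} $g+\sigma_A$. An update submitted by B at time $g$ has the marks $g+\sigma_R$, where $g+R$ is the time of the next ACK of A. None of these precedes $g+R$, so they are known in time.

\textbf{Policy.} If the last submission was at time $g$, submit at the first time $t\ge g+\theta$ at which a sensor is idle and the update in service, if there is one, has a mark in $(g,t]$. If both sensors are idle, use A.

Under this policy every update of B is a child of an update of A. The times in $[0,T]$ with $a(t)<\theta$ have area at most $\theta T/2$. At any other time, either both sensors are busy, or exactly one update is in service and it has had no mark since the last submission. Charge $a(t)$ to the update at B if B is busy, and to the update at A otherwise.

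Consider an update $j$ of B, condition on $\cH_j$, and measure time from $g_j$. On $[0,R)$ we have $a(t)=t=a_{\sigma_R}(t)$. At later charged times with A idle, we have $a(t)\le a_{\sigma_R}(t)$. At the remaining charged times a child of $j$ is in service. By (\ref{eq:freeze}), a child submitted at time $u$ of the frozen run contributes $K_B(u)$ in expectation. Each child is submitted at or after a mark that no other child uses, and $K_B$ is nonincreasing. Hence the expected charge of $j$ is at most
\[
C(\sigma_R;\Fb_B,K_B)\le(1+\varepsilon)G(R).
\]

Now consider an update of A with service time $S_A$. Its own expected charge is at most $\int a_{\sigma_A}\Fb_A$. A child submitted at time $u$ of its frozen run exists in the true run when $S_A>u$, and then has $R=S_A-u$. That child therefore contributes at most $(1+\varepsilon)P(u)$ in expectation. Again the children follow distinct marks. So the expected charge of the update and its children is at most $(1+\varepsilon)C(\sigma_A;\Fb_A,P)\le\theta^2/2$.

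At most $T/\theta$ updates are submitted by time $T$. Consequently,
\[
\E\int_0^Ta\le\frac{\theta T}{2}+\frac T\theta\cdot\frac{\theta^2}{2}=\theta T.
\]
Lemma \ref{lem:a} and $\varepsilon\to0$ give $\Delta^*\le\Theta+m$.

\subsection{Lower Bound on the Average AoI}
First let the service times be bounded. For this step we do not assume $\psi_A\le\psi_B$. Put
\[
y=\min\big\{\Theta/\sqrt2-m,\ \sqrt{\psi_B}\big\}.
\]
We claim that every policy satisfies
\begin{equation}\label{eq:y}
\liminf_{T\to\infty}\frac1T\E\int_0^Ta\ge\sqrt2(y-m)-2m.
\end{equation}
We may assume $y>m$. Set $\kappa=(y-m)^2$ and $\rho=\kappa/y^2<1$.

Apply Lemma \ref{lem:virtual} with $Q=K_B$ to an update $j$ of B. While its $l$th child is in service, both sensors are busy and $a(t)=t-u_l$. By (\ref{eq:freeze}), $V+N$ is therefore the expected area of the service interval of $j$. Since $G(R)\ge\psi_B\ge y^2$,
\begin{equation}\label{eq:B}
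\E\Big[\int_{g_j}^{d_j}a\ \Big|\ \cH_j\Big]\ge\big(\sqrt{G(R)}-m\big)^2\ge\rho\,G(R)\ge\kappa.
\end{equation}

Let a submission begin an episode if no earlier episode is in progress. An episode begun by B ends when that update is delivered. An episode begun by A ends when that update and all its children are delivered. An episode begun by B has expected area at least $\kappa$ by (\ref{eq:B}), and expected length at most $m$.

For an episode begun by an update $j$ of A, apply Lemma \ref{lem:virtual} with $Q=P$. The frozen run is independent of $S_j$, so
\[
N=\E\Big[\sum_{l:\,u_l<S_j}G(S_j-u_l)\ \Big|\ \cH_j\Big].
\]
The episode is the disjoint union of the service intervals of the children and of the part of $[g_j,d_j)$ with no child in service. The latter has expected area $V$. Applying (\ref{eq:B}) to each child, we find that the expected area of the episode is
\[
X_j\ge V+\rho N\ge\rho(V+N)\ge\rho\big(\Theta/\sqrt2-m\big)^2\ge\kappa.
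\]
By (\ref{eq:B}) again, the expected number of children is at most $X_j/\kappa$. The expected length of the episode is thus at most $m+mX_j/\kappa\le2mX_j/\kappa$. Lemma \ref{lem:episode} with $\ell=2m$ proves (\ref{eq:y}).

For general distributions, truncate at $M$ and keep the names A and B. As $M\to\infty$, monotone convergence and Lemma \ref{lem:insp}(a) show in turn that the truncated versions of $K_B$, $\psi_B$, $G$, $P$ and $\Theta$ increase to the original ones. Hence (\ref{eq:y}) remains valid.

Finally, $\psi_A\le\psi_B$ and Lemma \ref{lem:insp}(b) give $\Theta/\sqrt2\le\sqrt{\psi_B}+m$, so $y=\Theta/\sqrt2-m$. By Lemma \ref{lem:a},
\[
\Delta^*\ge\Theta-(2\sqrt2+2)m\ge\Theta-5m.
\]
Proposition \ref{prop:GG} follows.

\section{AoI of the System with Identical Sensors}\label{sec:n}
The following properties of (\ref{eq:J}) are immediate by induction. The functional $J_k$ is monotone in $w$ and in $\Fb$, and is continuous under increasing almost-everywhere limits of both. It satisfies $J_k(cw)=cJ_k(w)$. It is finite if $w$ has bounded support, and positive if $w>0$ near $0$.

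\begin{lem}\label{lem:lip}
Let $k\ge1$, let $w$ be a weight with bounded support, and put $K(s)=J_{k-1}(T_sw)$. Then
\[
0\le K(s)-K(s+h)\le2mh\,w(s)\qquad(s,h\ge0).
\]
Consequently $K(s)\le2m\int_s^\infty w$, and $J_{k-1}(\Fb^2)\le2m^2$.
\end{lem}
\begin{IEEEproof}Deferred to Appendix \ref{app:lip}.\end{IEEEproof}

\subsection{Upper Bound on the Average AoI}\label{sec:nup}
Assume $\Gamma_n<\infty$. For a nonempty set $U$ of updates, write $b_U=g_{\max U}$ and $w_U(t)=\prod_{j\in U}\Fb(t-g_j)$ for $t\ge b_U$. If $|U|<n$, put
\[
K_U(t)=J_{n-|U|-1}\big(w_U(t+\cdot)\Fb\big),\qquad \tau_U(t)=\sqrt{2K_U(t)/w_U(t)}.
\]
The function $K_U$ is nonincreasing. It is finite by Lemma \ref{lem:lip}, and positive wherever $w_U$ is. Set $\tau_U=\infty$ if $w_U=0$ or $|U|=n$, and set $\tau_\emptyset=\Gamma_n$.

\textbf{Policy.} If the last submission was at time $g$, submit at the first time $t$ at which
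\[
\Lambda_U(t):=\int_g^t\frac{\dd s}{\tau_U(s)}\ge1
\]
for every subset $U$ of the updates in service at $t$, including the empty set.

The condition fails when $n$ updates are in service, so an idle sensor is available at every submission. Submissions are at least $\Gamma_n$ apart.

Say that $U$ \emph{blocks} at $t$ if all of $U$ is in service and $\Lambda_U(t)<1$. At every time between submissions some set blocks. The times in $[0,T]$ at which the empty set blocks have area at most $\Gamma_nT/2$.

For nonempty $U$, let $\mathcal E_U$ be the event $\{g_{\min U}\le T,\ b_U<\infty\}$. Let $A_U$ be the expected area, on $\mathcal E_U$, of the times at which $U$ blocks. Also define
\[
\Phi_U=\E^U\big[J_{n-|U|}(w_U(b_U+\cdot));\ \mathcal E_U\big].
\]
If $|U|=n$, then (\ref{eq:freeze}) gives $A_U=\Phi_U$. For $1\le|U|<n$ we claim that
\begin{equation}\label{eq:tree}
A_U+\sum_{j>\max U}\Phi_{U\cup\{j\}}\le\Phi_U.
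\end{equation}

Work in the $U$-frozen run and drop the subscript $U$. Let $g\ge b_U$ be a submission time and $g'\le\infty$ the next one. Let $t^*\le g'$ be the first time after $g$ with $\Lambda=1$, or $\infty$ if there is none. The integrals below are restricted to $\{w>0\}$, where $\mathrm dt=\tau\dd\Lambda$. For $u<t$,
\[
w(t)\tau(t)\tau(u)\le2\sqrt{K(t)K(u)}\le K(t)+K(u).
\]
Since $\Lambda(t^*)\le1$, it follows that
\[
\int_g^{t^*}(t-g)w(t)\dd t\le\iint_{g<u<t<t^*}\big(K(t)+K(u)\big)\dd\Lambda(u)\dd\Lambda(t)\le\int_g^{t^*}K\dd\Lambda.
\]
If $g'<\infty$, then $\Lambda(t^*)=1$, so also $K(g')\le\int_g^{t^*}K\dd\Lambda$. Now $2K\dd\Lambda=\sqrt{2wK}\dd t$. Summing over the gaps between submissions gives
\[
\int_{b_U}^\infty w\,a\,\one\{\Lambda<1\}\dd t+\sum_{j>\max U,\ g_j<\infty}K(g_j)\le\int_{b_U}^\infty\sqrt{2wK}\dd t=J_{n-|U|}(w(b_U+\cdot)).
\]
Take $\E^U$ on $\mathcal E_U$. The first term becomes $A_U$ by (\ref{eq:freeze}). The term $K(g_j)$ becomes $\Phi_{U\cup\{j\}}$, because freezing $j$ as well does not change $g_1,\dots,g_j$. This proves (\ref{eq:tree}).

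Sum (\ref{eq:tree}) over the sets of each size $1,\dots,n-1$ and telescope. The result is
\[
\sum_{U\ne\emptyset}A_U\le\sum_j\Phi_{\{j\}}\le\frac{T}{\Gamma_n}J_{n-1}(\Fb)=\frac{\Gamma_nT}{2}.
\]
Thus $\E\int_0^Ta\le\Gamma_nT$, and the average AoI is at most $\Gamma_n+m$ by Lemma \ref{lem:a}.

\subsection{Lower Bound on the Average AoI}
The key point is that the errors made at the levels of the recursion (\ref{eq:J}) do not accumulate.

\begin{lem}\label{lem:main}
For every $k\ge0$, every policy for $k$ identical sensors, and every weight $w$ with bounded support,
\[
\sqrt{J_k(w)}\le\Big(\E\int_0^\infty w\,a\Big)^{1/2}+\frac92\Big(m\int_0^\infty w\Big)^{1/2}.
\]
\end{lem}
\begin{IEEEproof}Deferred to Appendix \ref{app:main}.\end{IEEEproof}

By truncation and monotone convergence, we may assume that the service times are bounded. We may also assume $\Gamma_n>8m$.

Call update $j$ \emph{leading} if no leading update of smaller index is in service at $g_j$. Take the service intervals of the leading updates as episodes. Given $\cH_j$, the later updates in the $\{j\}$-frozen run form a policy for $n-1$ sensors, with the earlier service times acting as part of the seed. By (\ref{eq:freeze}) and Lemma \ref{lem:main} with $w=\Fb$, every episode has expected area at least
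\[
\kappa=\big(\Gamma_n/\sqrt2-9m/2\big)^2.
\]
Its expected length is at most $m$. Lemma \ref{lem:episode} with $\ell=m$ and Lemma \ref{lem:a} yield
\[
\Delta^*\ge\Gamma_n-(9/\sqrt2+1)m\ge\Gamma_n-8m.
\]
Proposition \ref{prop:n} follows.

\section{AoI of Independent Sensors}\label{sec:ind}
\subsection{General Distributions}
By Lemma \ref{lem:a}, it suffices to prove Proposition \ref{prop:ind} with $a$ in place of $\Delta$. Put $c=2c_0$, with $c_0$ from (\ref{eq:count}).

Under zero-wait, sensor $i$ is silent on $(t-r,t]$ only if an update submitted by time $t-r$ is still in service at $t$. For $1\le r\le t$, this has probability at most $c\sum_{l\ge0}\Fb_i(r+l)\le cH_i(r-1)$. By independence, $\E a(t)\le1+c^n\int_0^\infty\prod_iH_i$. So (\ref{eq:ind}) is sufficient.

Suppose now that (\ref{eq:ind}) fails but some independent policy has finite average AoI. By Fatou's lemma we can fix the seed so that $\beta=\liminf_TT^{-1}\E\int_0^Ta<\infty$. The sensors then evolve independently.

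For $k\in\mathbb Z$, let $x_i(k)\in[0,c]$ be the expected number of submissions of sensor $i$ in $(k,k+1]$. For integers $k\ge0$ and $r\ge1$, the probability that sensor $i$ is silent on $(k,k+r+1]$ is at least
\[
q_i(k,r)=\max\Big\{1-\sum_{l=0}^rx_i(k+l),\ \sum_{l\ge1}x_i(k-l)\Fb_i(r+l+1)\Big\}.
\]
The first bound is Markov's inequality. The second holds because at most one update of sensor $i$ can be in service throughout the interval.

Let $Y(x)=\sum_{r\ge1}\prod_iq_i(0,r)$, and let $Y_L$ be the same expression with $r,l\le L$. Then $Y_L$ is continuous on the compact space $([0,c]^n)^{\mathbb Z}$, and $Y_L\uparrow Y$. The integral $\int_0^Ta$ is the measure of the pairs $0\le u<t\le T$ with no submission in $(u,t]$. Hence, with $x^{(k)}=x(k+\cdot)$,
\[
\E\int_0^Ta\ge\sum_{0\le k\le T-L-1}Y_L(x^{(k)}).
\]
Along a subsequence of horizons attaining $\beta$, the empirical distributions of the shifts $x^{(k)}$ converge weakly to a shift-invariant law $\nu$. Thus $\E_\nu Y_L\le\beta$ for all $L$, and $\E_\nu Y\le\beta$.

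By the ergodic theorem, $L^{-1}\sum_{l=1}^Lx_i(-l)$ converges $\nu$-almost surely to a limit $\lambda_i$, and $x_i\equiv0$ almost surely on $\{\lambda_i=0\}$. In that case $q_i(0,r)=1\ge H_i(r)/m$. If $\lambda_i>0$, there is an integer $L_0$ with $\sum_{l=1}^Lx_i(-l)\ge\frac{\lambda_i}2(L-L_0)^+$ for all $L$. Summation by parts then gives
\[
q_i(0,r)\ge\frac{\lambda_i}2\sum_{l>L_0}\Fb_i(r+l+1)\ge\frac{\lambda_i}2H_i(r+L_0+2).
\]
Since (\ref{eq:ind}) fails, $Y=\infty$ almost surely. This contradiction proves Proposition \ref{prop:ind}.

\subsection{Power-Law Distributions}
In the setting of Proposition \ref{prop:power}, $H_i(t)\asymp t^{1-\alpha_i}$. So (\ref{eq:ind}) holds exactly when $\alpha_1+\alpha_2>3$.

For general policies we use Proposition \ref{prop:GG}. If $\psi_B<\infty$, then $\Theta<\infty$ by Lemma \ref{lem:insp}(b). If $\psi_B=\infty$, then $P\equiv\infty$ and $\Theta^2=\E[S_A^2]=\infty$. Hence $\Delta^*<\infty$ exactly when both $\psi_1$ and $\psi_2$ are finite.

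Let $i'$ denote the other sensor. Then $K_i(s)\asymp s^{2-\alpha_i-\alpha_{i'}}$. A schedule with $k$ points in $[s,2s)$ pays at least
\[
\frac{s^2\Fb_i(2s)}{2(k+1)}+kK_i(2s)
\]
on that block. For $k\ge1$, equally spaced points starting at $s$ pay at most $s^2\Fb_i(s)/(2k)+kK_i(s)$. Since $s^2\Fb_i(s)/K_i(s)\to\infty$, the minimum over $k$ of either expression is of order
\[
s\sqrt{\Fb_i(s)K_i(s)}\asymp s^{2-\alpha_i-\alpha_{i'}/2}.
\]
Summing over dyadic blocks, $\psi_i<\infty$ if and only if $2\alpha_i+\alpha_{i'}>4$. This holds for both sensors exactly when $\alpha_1+2\alpha_2>4$, which proves Proposition \ref{prop:power}.

\section{Numerical Results}\label{sec:num}
The values in this section are evaluations of the formulas above, not simulations.

Consider identical links whose service time is $L$ with probability $p$ and $\delta$ otherwise, and let $\delta\to0$. In the limit $m=pL$ and $\Fb=p$ on $(0,L)$. Induction in (\ref{eq:J}) gives $J_k(\one_{[0,q)})=p^{1-2^{-k}}q^2/2$ for $q\le L$. By dominated convergence, $\Gamma_n/m\to p^{-2^{-n}}$.

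For comparison, let $\delta/L$ be irrational. The renewal theorem and Fatou's lemma bound the zero-wait average AoI from below by $\int_0^\infty(H/m)^n$, which tends to $L/(n+1)$. Table \ref{tab} lists the values for $p=10^{-8}$. Here an optimally operated second sensor lowers the minimum AoI by about $99\%$.

\begin{table}[ht]
\centering
\caption{Average AoI in units of $m$, for $p=10^{-8}$ and $\delta\to0$.}\label{tab}
\begin{tabular}{c|c|c|c}
\hline
$n$ & $\Gamma_n$ & Range of $\Delta^*$ & Zero-wait, at least\\
\hline
1 & $10^4$ & $[9992,\ 10001]$ & $5\times10^7$\\
2 & $100$ & $[92,\ 101]$ & $3.3\times10^7$\\
3 & $10$ & $[2,\ 11]$ & $2.5\times10^7$\\
\hline
\end{tabular}
\end{table}

As a heterogeneous example, take tail indices $\alpha_1=1.6$ and $\alpha_2=1.3$. By Proposition \ref{prop:power}, every independent policy has infinite average AoI, while the policy of Section \ref{sec:GG} has a finite one.

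For two exponential servers of mean $m$, on the other hand, $\Gamma_2=2^{1/4}m$. The gap then exceeds the optimum itself, and Proposition \ref{prop:n} adds nothing to the zero-wait value $5m/4$ of \cite{chen}.

\section{Conclusion}\label{sec:con}
We determined the minimum average AoI of non-preemptive parallel sensors up to a fixed number of mean service times, for two sensors with arbitrary distributions and for any number of identical sensors. In both cases a near-optimal policy keeps servers in reserve and releases them according to a deterministic price. Sharing ACKs can make the difference between finite and infinite average AoI. We have not treated three or more non-identical coordinated sensors, nor the exact optimum when it is of the order of the mean service time or smaller.

\appendices
\section{Proof of Lemma \ref{lem:lip}}\label{app:lip}
The function $K$ is nonincreasing and vanishes beyond the support of $w$. So the displayed bound implies $K(s)\le2m\int_s^\infty w$. Taking $s=0$ and $w=\Fb\one_{[0,M)}$, and letting $M\to\infty$, then gives $J_{k-1}(\Fb^2)\le2m^2$.

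We prove the displayed bound by induction. For $k=1$, Markov's inequality $t\Fb(t)\le m$ gives
\[
K(s)-K(s+h)\le m\int_0^\infty\big(w(s+t)-w(s+h+t)\big)\dd t\le mh\,w(s).
\]
For $k\ge2$, put $v=T_sw$ and split the integral in (\ref{eq:J}) at $h$:
\[
K(s)=\int_0^h\sqrt{2v(t)J_{k-2}(T_tv)}\dd t+J_{k-1}(v(h+\cdot)).
\]
Since $v(h+\cdot)\le T_{s+h}w$, the last term is at most $K(s+h)$. Also $v\le w(s)$ and $T_tv\le w(s)\Fb^2$. The integrand is therefore at most $w(s)\sqrt{2J_{k-2}(\Fb^2)}\le2m\,w(s)$, by the case $k-1$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:main}}\label{app:main}
For $k=0$ we have $a(t)=t$, and the claim is clear. Let $k\ge1$ and assume the claim for $k-1$.

The averages $h^{-1}\int_t^{t+h}w$ increase to $w$ almost everywhere as $h\downarrow0$. We may therefore assume that $w$ is Lipschitz, positive on some $[0,L)$, and zero afterwards. On $[0,L)$ put
\[
K(t)=J_{k-1}(T_tw),\qquad\tau=\sqrt{2K/w},\qquad f=w\tau=\sqrt{2wK},
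\]
and set $K=f=0$ elsewhere. Write
\[
J=\int f=J_k(w),\quad W=\int w,\quad V=\E\int wa,\quad z=\sqrt{mW},\quad y=\tfrac92z.
\]
We must show $\sqrt J\le\sqrt V+y$. By Lemma \ref{lem:lip}, $K$ is Lipschitz, $0\le-K'\le2mw$ almost everywhere, and $K(0)\le2z^2$. Fix $b>0$ and $\lambda\ge1$.

\emph{Step 1: leading updates.} Define leading updates as in Section \ref{sec:n}, and let $\mathcal B$ be the union of their service intervals. Let $u,v\ge0$ and $N$ be given by
\[
u^2=\E\int_{\mathcal B^c}wa,\qquad v^2=\E\int_{\mathcal B}wa,\qquad N=\E\sum_{j\text{ leading}}K(g_j),
\]
so that $u^2+v^2=V$. Apply the induction hypothesis to the $\{j\}$-frozen run with the weight $T_{g_j}w$. By (\ref{eq:freeze}),
\[
\sqrt{K(g_j)}\le\Big(\E\Big[\int_{g_j}^{d_j}wa\ \Big|\ \cH_j\Big]\Big)^{1/2}+\frac92\Big(m\,\E\Big[\int_{g_j}^{d_j}w\ \Big|\ \cH_j\Big]\Big)^{1/2}.
\]
Minkowski's inequality, applied to the expected sum over leading updates, gives
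\begin{equation}\label{eq:N}
\sqrt N\le v+y.
\end{equation}
Moreover, $f\le bw+K/(2b)$ and $K$ is nonincreasing. Hence
\begin{equation}\label{eq:busy}
\E\int_{\mathcal B}(f-bw)\le\frac{mN}{2b}.
\end{equation}

\emph{Step 2: the remaining time.} Consider a component of $[0,L)\setminus\mathcal B$ with left end $d$. It contains no submission, so $a(t)\ge t-d$ on it. There define
\[
x(t)=b+\lambda(t-d),\qquad\Omega(t)=\tfrac12\big(\sqrt{2K}-x\sqrt w\big)_+^2.
\]
Using $K'\le0$ and then $(\xi-\eta)_+\eta\le\xi^2/4$, we obtain almost everywhere
\begin{align*}
\Omega'&\le-\lambda w(\tau-x)_++\big(\sqrt{2K}-x\sqrt w\big)_+\,x\sqrt w\,\frac{-w'}{2w}\\
&\le-\lambda(f-bw-\lambda wa)+\frac K4\cdot\frac{-w'}{w}\one\{\tau>b\}.
\end{align*}
We have $\Omega\ge0$ and $\Omega(d)\le K(d)$. Either $d=0$, or $d=d_j$ for a leading update $j$, in which case $K(d)\le K(g_j)$. Integrating and summing over the components yields
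\begin{equation}\label{eq:idle}
\E\int_{\mathcal B^c}(f-bw)\le\lambda u^2+\frac{N+2z^2+D/4}{\lambda},\qquad
D=\int_0^LK\frac{-w'}{w}\one\{\tau>b\}\dd t.
\end{equation}

\emph{Step 3: the error term.} Lemma \ref{lem:lip} gives $\tau(t)^2\le4m(L-t)$. Thus $\phi=\max\{\ln(\tau/b),0\}$ vanishes near $L$ and is Lipschitz. Substitute $-w'/w=2\tau'/\tau-K'/K$ and integrate by parts:
\[
D=2\int K\phi'+\int(-K')\one\{\tau>b\}\le\int(-K')(1+2\phi)\one\{\tau>b\}.
\]
For $\xi\ge1$ we have $1+2\ln\xi\le2\xi/\sqrt e\le4\xi/3$. Together with $-K'\le2mw$, this gives $D\le8mJ/(3b)$.

Add (\ref{eq:busy}) and (\ref{eq:idle}), and use $\lambda\ge1$:
\[
J\le\lambda u^2+\frac N\lambda+2z^2+bW+\frac mb\Big(\frac N2+\frac{2J}{3}\Big).
\]
Minimizing over $b$ and $\lambda$, we get
\begin{equation}\label{eq:sum}
J\le\inf_{\lambda\ge1}\Big(\lambda u^2+\frac N\lambda\Big)+2z^2+2z\sqrt{\frac N2+\frac{2J}{3}}.
\end{equation}

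\emph{Step 4: closing the induction.} Put $Z=\sqrt V+y/\sqrt2$. We bound the infimum in (\ref{eq:sum}) using (\ref{eq:N}) and $u+v\le\sqrt{2V}$. If $v+y\ge u$, it is at most
\[
2u(v+y)=V-(u-v)^2+y(u-v)+y(u+v)\le V+\frac{y^2}4+y\sqrt{2V}.
\]
If $v+y<u$, the choice $\lambda=1$ gives at most $V+y(2v+y)\le V+y\sqrt{2V}$. In both cases the infimum is at most $Z^2-y^2/4$.

If $\sqrt J\le Z$, the claim holds. Otherwise (\ref{eq:N}) gives $N\le2Z^2\le2J$, and (\ref{eq:sum}) implies
\[
\big(\sqrt J-\sqrt{5/3}\,z\big)^2\le Z^2+\Big(2+\frac53-\frac{81}{16}\Big)z^2\le Z^2.
\]
Therefore
\[
\sqrt J\le\sqrt V+\Big(\frac{9}{2\sqrt2}+\sqrt{\frac53}\Big)z\le\sqrt V+\frac92z,
\]
since the coefficient equals $4.472\ldots$ \hfill$\blacksquare$

\end{document}
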